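# Sharp Error Bounds for the Regularized Modified Gauss–Newton Method with an Information Operator under Range Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study ill-posed equations with an operator $K(I+N)$, where $K$ is the derivative at the trial solution and $N$ has Lipschitz constant $d<1$. For solutions in a bounded ellipsoid, we find the least error that any method can guarantee on this class of operators. The modified Gauss–Newton method with a suitable, generally unbounded and non-self-adjoint, information operator approaches this error arbitrarily closely. Both assertions are exact in complex Hilbert spaces and on source sets, and hold up to a factor $\sqrt2$ otherwise. For Hölder source sets and compact injective $K$ whose consecutive singular values have ratio tending to one, the sharp asymptotic constant is computed, and the optimal exponent is shown to drop at the critical radius of the local range invariance condition. For a fixed positive definite information operator whose spectral bounds lie in its essential spectrum, the sharp threshold for the nonlinearity on the associated source set is the Kantorovich constant.

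**Keywords:** ill-posed problem, modified Gauss–Newton method, information operator, optimal method, lower bound

## 1. INTRODUCTION

Let $U$ and $F$ be Hilbert spaces. We seek a solution $\hat u$ of the nonlinear equation
$$A(u)=f \tag{1}$$
from data $f_\delta$ with $\|f-f_\delta\|\le\delta$, $\delta>0$. After a shift, the trial solution is $u^0=0$ and $A(0)=0$. Write $K=A'(0)$, $H=K^*K$, and $S_r=\{u:\|u\|\le r\}$.

Vasin's two-stage method [1] replaces (1) with
$$K^*(A(u)-f_\delta)+\alpha Bu=0 \tag{2}$$
and computes the solution $u_\alpha$ of (2) by the modified Gauss–Newton process
$$u^{k+1}=u^k-\gamma(H+\alpha B)^{-1}\big[K^*(A(u^k)-f_\delta)+\alpha Bu^k\big]\equiv T(u^k). \tag{3}$$
The information operator $B$ expresses prior knowledge of the solution, as in atmospheric sounding [2]. Local convergence and the strong Fejér property are proved in [1] for positive definite $B$. The error is estimated there for $B=I$ (see also [3]) under the range invariance condition
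$$[A'(u)-K]w=K\phi(u,w),\qquad \|\phi(u,w)\|\le k_0\|u\|\,\|w\|,\qquad u\in S_r,\ w\in U. \tag{4}$$
For $k_0r<1$ and $0<p\le1$, the estimate has order $\delta^\theta$ on the source set $M_p$, where
$$\theta=\frac{2p}{2p+1},\qquad M_p=\{H^pv:\|v\|\le\rho\}.$$
For injective $K$, condition (4) implies that, in $S_r$,
$$A=K(I+N),\qquad \|N(u)-N(w)\|\le d\|u-w\|, \tag{5}$$
with $d=k_0r$.

To determine how far this estimate can be improved, define the optimal error on a set $M$:
$$\Delta(A,M,\delta)=\inf_{\mathcal R}\ \sup\{\|\mathcal R(f_\delta)-u\|:\ u\in M,\ \|A(u)-f_\delta\|\le\delta\}.$$
The infimum is over all maps $\mathcal R:F\to U$, which may depend on $A$ in any way. For a class $\mathcal A$ of operators, put $\Delta(\mathcal A,M,\delta)=\sup_{A\in\mathcal A}\Delta(A,M,\delta)$. Taking the midpoint of two right-hand sides as the data gives
$$u_*\pm h\in M,\quad \|A(u_*+h)-A(u_*-h)\|\le2\delta\quad\Longrightarrow\quad\Delta(A,M,\delta)\ge\|h\|. \tag{6}$$

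Convergence rates are known for regularized Gauss–Newton methods [4], for their frozen variants [5], and under general range invariance conditions [6]. As far as we know, optimality in this setting has been established only in order. For linear equations, exactly optimal methods are classical [7, 8]; see [9] for a recent extension.

Theorem 1 extends the linear result of Melkman and Micchelli [8] to class (5). With a suitable $B$, method (2), (3) comes arbitrarily close to the optimal error on any bounded ellipsoid, up to a factor $\sqrt2$ in the real noncommuting case. Under a mild spectral condition, Theorem 2 gives the sharp constant on $M_p$, and Theorem 3 treats condition (4) itself, including $k_0r=1$. Theorem 4 concerns a fixed bounded $B\ne I$, for which [1] gives no error estimate.

The treatment of a Lipschitz term as a quadratic constraint, and the convexity argument in Lemma 2, come from the S-procedure of Fradkov and Yakubovich [10]. Its complex version was applied to linear recovery in [11]. The projection argument in Lemma 1 belongs to the linear theory [8; 9, Lemma 3].

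## 2. CONVERGENCE OF THE ITERATIONS AND OPTIMALITY ON AN ELLIPSOID

Fix a bounded linear operator $K$ and $d\in(0,1)$. Let $\mathcal A_d$ consist of the operators satisfying (5) on $U$ with $N(u)=o(\|u\|)$ as $u\to0$. No holomorphy is assumed in the complex case.

Our upper bounds use only the Lipschitz inequality in (5). If it is known only in a ball $S_t\ni\hat u$, we replace $N$ by $N\circ\Pi_t$, where $\Pi_t$ is the metric projection onto $S_t$. The step operator in (3) can be written as
$$T(u)=(1-\gamma)u+\gamma R\,(f_\delta-KN(u)),\qquad R=(H+\alpha B)^{-1}K^*. \tag{7}$$
Since $KN(u)=A(u)-Ku$, each step requires one value of $A$.

Let $M=\{Cv:\|v\|\le1\}$, where $C=C^*\ge0$ is bounded and nonzero. For $\alpha,\beta>0$, we choose
$$B=\Big(I+\frac\beta\alpha H\Big)C^{-2},\qquad R=C^2K^*\big(KC^2K^*+\beta KK^*+\alpha I\big)^{-1}. \tag{8}$$
Unlike in [1], $B$ need not be bounded or self-adjoint. If $C$ is injective, $B$ is defined on the range of $C^2$, the operator $(H+\alpha B)C^2=H(C^2+\beta I)+\alpha I$ is invertible, and multiplication shows that $(H+\alpha B)R=K^*$. For noninjective $C$, the process is defined by (7) with $R$ from (8).

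Introduce the quantity
$$\Omega=\sup\{\|Cv\|:\ \|v\|\le1,\ \|z\|\le d\|Cv\|,\ \|K(Cv+z)\|\le\delta\}. \tag{9}$$
Set $\chi=1$ if the spaces are complex or if $CH=HC$, and $\chi=\sqrt2$ otherwise.

**Lemma 1.** *Suppose that $a,b,c>0$ and*
$$(1+cd^2)\|Cv\|^2\le a\|v\|^2+b\|K(Cv+z)\|^2+c\|z\|^2\qquad\forall v,z\in U. \tag{10}$$
*Put $\alpha=a/b$ and $\beta=a/c$ in (8). Then, for all $v,z\in U$ and $\xi\in F$,*
$$(1+cd^2)\,\big\|Cv-R\big(K(Cv+z)+\xi\big)\big\|^2\le a\|v\|^2+b\|\xi\|^2+c\|z\|^2. \tag{11}$$
*If (5) holds on $U$, $\hat u\in M$, and $0<\gamma\le1$, then $T$ is a contraction, it is strongly Fejér, and its fixed point satisfies $\|u_\alpha-\hat u\|^2\le a+b\delta^2$.*

**Proof.** Give the space of triples $x=(v,z,\xi)$ the Hilbert norm whose square is the right-hand side of (11). Let $\Lambda x=K(Cv+z)+\xi$. Then
$$\Lambda^*y=\Big(\frac{CK^*y}{a},\frac{K^*y}{c},\frac yb\Big),\qquad \Lambda\Lambda^*=\frac1a\big(KC^2K^*+\beta KK^*+\alpha I\big).$$
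The orthogonal projection of $x$ onto $\ker\Lambda$ is $x'=x-\Lambda^*(\Lambda\Lambda^*)^{-1}\Lambda x$. Its first component $v'$ satisfies $Cv'=Cv-R\Lambda x$. Since $\Lambda x'=0$, inequality (10) gives $(1+cd^2)\|Cv'\|^2\le\|x'\|^2\le\|x\|^2$. This is (11).

Taking $v=0$ and $\xi=0$, we obtain
$$d^2\|RK\|^2\le \frac{cd^2}{1+cd^2}<1.$$
Thus $T$ is a contraction with ratio $q=1-\gamma(1-d\|RK\|)$. For $\nu=(1-q)/(1+q)$, this yields the strong Fejér inequality
$$\|T(u)-u_\alpha\|^2+\nu\|T(u)-u\|^2\le\big(q^2+\nu(1+q)^2\big)\|u-u_\alpha\|^2=\|u-u_\alpha\|^2.$$

Finally, write $\hat u=Cv$ with $\|v\|\le1$, and put $z=N(\hat u)-N(u_\alpha)$ and $\xi=f_\delta-f$. Then $u_\alpha=R(K(Cv+z)+\xi)$, so (11) implies
$$(1+cd^2)\|u_\alpha-\hat u\|^2\le a+b\delta^2+cd^2\|u_\alpha-\hat u\|^2.$$
The terms containing $c$ cancel. ∎

**Lemma 2.** *For every $\omega>\chi\Omega$, there are $a,b,c>0$ satisfying (10) with $a+b\delta^2\le\omega^2$.*

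**Proof.** First let the spaces be complex. Choose $\omega_1\in(\Omega,\omega)$ and consider three Hermitian forms of the pair $(v,z)$:
$$Q_1=\omega_1^2\|v\|^2-\|Cv\|^2,\qquad Q_2=\frac{\omega_1^2}{\delta^2}\|K(Cv+z)\|^2-\|Cv\|^2,\qquad Q_3=\|z\|^2-d^2\|Cv\|^2.$$
They cannot all be negative at one pair. Otherwise, scaling that pair to $\|Cv\|=\omega_1$ would contradict (9).

Their joint range is a cone in $\mathbb R^3$. To see that it is convex, take two pairs $x,y$, and let $G_i$ be the Hermitian matrix of the form $\zeta\mapsto Q_i(\zeta_1x+\zeta_2y)$ on $\mathbb C^2$. Hermitian $2\times2$ matrices form a real space of dimension four. Hence some Hermitian $Y\ne0$ satisfies $\operatorname{tr}(G_iY)=0$ for $i=1,2,3$. For a suitable real $t$, the matrix $I+tY$ is nonnegative and singular, so it equals $\zeta\zeta^*$. Then
$$Q_i(\zeta_1x+\zeta_2y)=\operatorname{tr}G_i=Q_i(x)+Q_i(y),\qquad i=1,2,3.$$

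Separating this cone from the open negative octant gives $\lambda_i\ge0$, not all zero, with $\sum\lambda_iQ_i\ge0$. The form $Q_3$ takes negative values, so we may normalize $\lambda_1+\lambda_2=1$. We obtain (10) with
$$a=\lambda_1\omega_1^2,\qquad b=\lambda_2\omega_1^2/\delta^2,\qquad c=\lambda_3,\qquad a+b\delta^2=\omega_1^2.$$
Adding a small $\epsilon>0$ to $b$ and $c$, and $\epsilon\|C\|^2$ to $a$, makes the coefficients positive and preserves (10).

For real spaces, apply this result to their complexifications. It suffices to show that the complex value $\Omega_{\mathbb C}$ of (9) is at most $\chi\Omega$. Let $x=(v,z)$ be an admissible complex pair. The difference
$$Q_3(\operatorname{Re}e^{it}x)-Q_3(\operatorname{Im}e^{it}x)$$
has opposite values at $t=0$ and $t=\pi/2$, so it vanishes for some $t$. For this $t$, both terms equal $Q_3(x)/2\le0$, and both real pairs are admissible in (9). One of them carries at least half of $\|Cv\|^2$. Therefore $\Omega_{\mathbb C}\le\sqrt2\,\Omega$.

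If $CH=HC$, the spectral theorem represents $C$ and $H$ as multiplications by nonnegative functions in an $L^2$ space. The real pair $(|v|,\ |Cv+z|-C|v|)$ is then admissible and has the same value of $\|Cv\|$. Thus $\Omega_{\mathbb C}=\Omega$. ∎

**Theorem 1.** *For $0<d<1$, $\delta>0$, and the ellipsoid $M$ above,*
$$\Omega\le\Delta(\mathcal A_d,M,\delta)\le\chi\Omega .$$
*In particular, $\Delta(\mathcal A_d,M,\delta)=\Omega$ if the spaces are complex or $CH=HC$.*

*For every $\omega>\chi\Omega$, there are $\alpha,\beta>0$, independent of $N$ and $f_\delta$, with the following property. For all $A\in\mathcal A_d$, $\hat u\in M$, and $0<\gamma\le1$, process (7), (8) is strongly Fejér and converges from any starting point to an element $u_\alpha$ with $\|u_\alpha-\hat u\|\le\omega$.*

**Proof.** By Lemmas 1 and 2, only the lower bound remains. Take an admissible pair in (9) with $h=Cv\ne0$, and fix $t\in(0,1)$. Choose a smooth odd function $\psi$ that vanishes near zero and satisfies
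$$0\le\psi'\le1,\qquad |t-\psi(t)|\,\|Kz\|\le(1-t)\delta.$$
Put
$$N(u)=\psi\big(\operatorname{Re}\langle u,h\rangle/\|h\|^2\big)\,z.$$
Its Lipschitz constant is at most $\|z\|/\|h\|\le d$, so $A=K(I+N)\in\mathcal A_d$. Moreover,
$$\|A(\pm th)\|=\|K(th+\psi(t)z)\|\le t\delta+(1-t)\delta=\delta.$$
By (6), $\Delta(A,M,\delta)\ge t\|h\|$. Let $t\to1$ and take the supremum over admissible pairs. ∎

**Remark 1.** The value $\beta=0$ in (8) gives $B=C^{-2}$, the optimal choice of the linear theory [8]. It can fail for every $d>0$. In $\mathbb R^2$, take $0<\eta<d/2$, $K=\operatorname{diag}(1,\eta)$, $x=(\eta,1)$, and $M=[-x,x]$. Since $2\eta<d\|x\|$, some $A\in\mathcal A_d$ has $N(x)=(-2\eta,0)$. Then $A(x)=(-\eta,\eta)$ is orthogonal to $Kx$. For $\beta=0$,
$$Rg=\frac{\langle g,Kx\rangle}{\|Kx\|^2+\alpha}\,x.$$
With the exact data $A(x)$, all iterates remain zero for every $\alpha$ and $\gamma$, and the error exceeds one. On the other hand, $\Omega\le\delta/(\eta(1-d))\to0$ as $\delta\to0$.

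## 3. SHARP ERROR ESTIMATES FOR SOURCEWISE REPRESENTABLE SOLUTIONS

From now on the spaces are real. Let $p>0$ and $C=\rho H^p$, so that $M=M_p$. Define
$$m=\min\{d,2p\},\qquad L(p,d)=\Big(\frac{1-m^2}{1-d^2}\Big)^{1/2}(1-m)^{-\theta}. \tag{12}$$
This function is continuous in $d\in[0,1)$, and $L(p,0)=1$. As $d\to1$, it has order $(1-d)^{-\ell}$, where $\ell=\max\{1/2,\theta\}<1$.

For the lower bounds, we assume that $K$ is compact and injective and that its singular values satisfy
$$\sigma_1\ge\sigma_2\ge\dots>0,\qquad \sigma_{j+1}/\sigma_j\to1. \tag{13}$$
Let $\{e_j\}$ be an orthonormal basis with $He_j=\sigma_j^2e_j$.

**Lemma 3.** *Assume (13) and fix $\rho'>0$. For all sufficiently small $\eta>0$ and all $d\in(0,1)$, there are $h\perp e_1$ and $z$ such that*
$$\begin{gathered}\|h\|=\eta,\qquad\|z\|=d\eta,\qquad\|H^{-p}h\|\le\rho'+\eta\sigma_2^{-2p},\\ L(p,d)\,(\rho')^{1-\theta}\|K(h+z)\|^\theta=(1+o(1))\,\eta,\end{gathered} \tag{14}$$
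*where $o(1)\to0$ as $\eta\to0$, uniformly in $d$.*

**Proof.** Put $\lambda^2=(d^2-m^2)/(1-d^2)$ and $\varepsilon=\eta/\sqrt{1+\lambda^2}$. Let $j$ be the largest index with $\rho'\sigma_j^{2p}\ge\varepsilon$. Since $\varepsilon\le\eta$, condition (13) gives $j\to\infty$ and $\rho'\sigma_j^{2p}=(1+o(1))\varepsilon$, uniformly in $d$. Take
$$h=\varepsilon(e_j+\lambda e_2),\qquad z=-\varepsilon(me_j+\lambda e_2).$$
The first three relations follow from the choice of $j$ and the identity $m^2+\lambda^2=d^2(1+\lambda^2)$. The last follows from
$$\|K(h+z)\|=(1-m)\varepsilon\sigma_j,\qquad\theta=2p(1-\theta),\qquad1+\lambda^2=\frac{1-m^2}{1-d^2}.\qquad∎$$

**Theorem 2.** *Let $K$ be bounded, $p>0$, and $\hat u\in M_p$. Suppose that (5) holds on $U$ with $0<d<1$. In (8), choose*
$$\alpha=\frac{\delta^2}{2p},\qquad\beta=\frac{m(1-m)}{2p}\,\varepsilon^2,\qquad\text{where}\quad\varepsilon=\rho^{1-\theta}\Big(\frac{\delta}{1-m}\Big)^{\theta}. \tag{15}$$
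*Then, for $\gamma=1$,*
$$\|u^k-u_\alpha\|\le d^k\|u_\alpha\|,\qquad\|u_\alpha-\hat u\|\le L(p,d)\,\rho^{1-\theta}\delta^\theta. \tag{16}$$
*If $K$ satisfies (13), no method has a smaller constant:*
$$\lim_{\delta\to0}\delta^{-\theta}\Delta(\mathcal A_d,M_p,\delta)=L(p,d)\,\rho^{1-\theta}.$$

**Proof.** Let $G=m+m(1-m)/(2p)$. If $m=d$, then $G>d$, and if $m=2p$, then $G=1$. Hence the numbers
$$c=\frac1{G-d^2},\qquad a=\frac{c\,m(1-m)\varepsilon^2}{2p},\qquad b=\frac{c\,m(1-m)\varepsilon^2}{\delta^2}$$
are positive. They give parameters (15) in Lemma 1.

Minimizing over $z$ and using the spectral theorem, we see that (10) follows from
$$1+cd^2\le a\rho^{-2}s^{-2p}+\frac{bcs}{bs+c},\qquad s>0.$$
Put $s_0=(\varepsilon/\rho)^{1/p}$ and $y=s/s_0$. We have $\delta=(1-m)\varepsilon\sqrt{s_0}$ and $1+cd^2=cG$. The right-hand side minus the left-hand side therefore equals
$$c\,m(1-m)\left[\frac{y^{-2p}-1}{2p}+\frac{y-1}{1-m+my}\right].$$
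The function $t\mapsto(y^{-t}-1)/t$ is nondecreasing by convexity, and $2p\ge m$. Thus the bracket is at least
$$\frac1m\left(y^{-m}-\frac1{1-m+my}\right),$$
which is nonnegative because $y^m\le1-m+my$. This proves (10). Since either $m=d$ or $G=1$,
$$a+b\delta^2=\frac{G-m^2}{G-d^2}\,\varepsilon^2=\frac{1-m^2}{1-d^2}\,\varepsilon^2.$$
Lemma 1 now gives the second estimate in (16).

The operator $RK$ is the function $\rho^2s^{2p+1}/(\rho^2s^{2p+1}+\beta s+\alpha)$ of $H$. Consequently,
$$\|RK\|\le\frac{\|C\|^2}{\|C\|^2+\beta}<1, \tag{17}$$
which gives the first estimate.

For sharpness, fix $\rho'<\rho$ and $\tau\in(0,1)$. Apply Lemma 3 with $\eta=\tau L(p,d)(\rho')^{1-\theta}\delta^\theta$. For small $\delta$, the pair $(C^{-1}h,z)$ is admissible in (9), so $\Delta(\mathcal A_d,M_p,\delta)\ge\eta$ by Theorem 1. Let $\tau\to1$ and $\rho'\to\rho$. ∎

We return to the hypothesis of [1]. Let $\mathcal B$ be the class of continuously differentiable operators on $S_r$ that satisfy $A(0)=0$, $A'(0)=K$, and (4). The set $M_p$ lies in the ball of radius $r_0=\rho\sigma_1^{2p}$, so we take $r\le r_0$. Put
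$$\rho(t)=\rho\sqrt{1-t^2/r_0^2},\qquad E(\delta)=\Delta(\mathcal B,M_p\cap S_r,\delta).$$

**Theorem 3.** *Assume (13), $p>0$, $k_0>0$, and $0<r\le r_0$.*

*(i) If $k_0r<1$, then*
$$\lim_{\delta\to0}\delta^{-\theta}E(\delta)=\max_{0\le t\le r}L(p,k_0t)\,\rho(t)^{1-\theta}.$$

*(ii) If $k_0r=1$ and $r<r_0$, then $E(\delta)$ has exact order $\delta^{\theta_*}$ as $\delta\to0$, where*
$$\theta_*=\frac{p}{2p+1}\quad(p\le1/2),\qquad\theta_*=\frac{2p}{6p+1}\quad(p\ge1/2).$$

*(iii) If $k_0r>1$, then $E(\delta)$ is bounded away from zero.*

**Proof.** *Lower bounds.* Let $e$ be a unit vector, and let $V$ be a linear operator with $\|V\|\le1$ and $Ve=0$. The quadratic operator
$$A_V(u)=K\big(u+k_0\langle u,e\rangle Vu\big) \tag{18}$$
belongs to $\mathcal B$. Indeed, if $\perp$ marks components orthogonal to $e$, then
$$\|\langle w,e\rangle Vu+\langle u,e\rangle Vw\|\le|\langle w,e\rangle|\,\|u_\perp\|+|\langle u,e\rangle|\,\|w_\perp\|\le\|u\|\,\|w\|.$$
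For $h\perp e$,
$$A_V(te\pm h)=tKe\pm K(h+k_0tVh). \tag{19}$$
Take $e=e_1$. If $\|z\|\le k_0t\|h\|$, a rank-one $V$ gives $k_0tVh=z$. By (6), we have $E(\delta)\ge\|h\|$ whenever $h\perp e_1$ and
$$\|z\|\le k_0t\|h\|,\quad\|K(h+z)\|\le\delta,\quad\|H^{-p}h\|\le\rho(t),\quad\|h\|^2\le r^2-t^2. \tag{20}$$

In case (i), fix $t\in(0,r)$, $\rho'<\rho(t)$, and $\tau\in(0,1)$. Lemma 3 with $d=k_0t$ and $\eta=\tau L(p,d)(\rho')^{1-\theta}\delta^\theta$ gives (20) for small $\delta$. Taking the supremum over $t,\rho',\tau$ proves the lower bound.

In case (ii), note that $\theta_*=\theta/(1+2\ell)$. Apply Lemma 3 with
$$\eta=\tau\delta^{\theta_*},\qquad t=\sqrt{r^2-\eta^2},\qquad d=k_0t,\qquad\rho'=\rho(r)/2.$$
Since $1-d^2=\eta^2/r^2$, the constant $L(p,d)$ has order $\eta^{-2\ell}$. By (14),
$$\|K(h+z)\|^\theta\le c_1\eta^{1+2\ell}=c_1\tau^{1+2\ell}\delta^\theta,$$
with $c_1$ independent of small $\eta$. For a sufficiently small fixed $\tau>0$, conditions (20) hold for all small $\delta$.

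In case (iii), take $t=1/k_0$, $h=\eta e_2$, and $z=-h$, with a small fixed $\eta>0$. Then (20) holds for every $\delta$.

*Upper bounds.* Let $A\in\mathcal B$ and $u,w\in S_r$. Put
$$J=k_0\|u-w\|\int_0^1\|w+s(u-w)\|\,ds.$$
Integrating (4) gives
$$|\langle A(u)-A(w)-K(u-w),g\rangle|\le J\|K^*g\|\qquad\forall g\in F.$$
The Riesz theorem and the injectivity of $K$ imply that $A=K(I+N)$, with
$$\|N(u)-N(w)\|\le J. \tag{21}$$
In particular, $N$ has Lipschitz constant $k_0t$ on $S_t$ for $t\le r$.

In case (i), we apply the method twice. Theorem 2 for $N\circ\Pi_r$, followed by projection onto $S_r$, gives $\tilde u\in S_r$ with $\|\tilde u-\hat u\|=O(\delta^\theta)$, uniformly in $A$ and $\hat u$.

Fix $\epsilon>0$ and $n$ with $\rho\sigma_{n+1}^{2p}\le\epsilon$. Let $P$ be the orthogonal projector onto the span of $e_1,\dots,e_n$, and put $u_*=P\tilde u$ and $t=\|u_*\|$. For small $\delta$, both $\|\tilde u-\hat u\|$ and $\|H^{-p}P(\tilde u-\hat u)\|$ are at most $\epsilon$. Hence
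$$\|\hat u\|\le t_1:=\min\{r,t+2\epsilon\},$$
$$\|H^{-p}(\hat u-u_*)\|^2\le\epsilon^2+\rho^2-\|H^{-p}P\hat u\|^2\le\epsilon^2+\rho\big(\max\{t-\epsilon,0\}\big)^2=:\rho_1^2.$$
Now apply Theorem 2 to the unknown $w=u-u_*$, the data $f_\delta-Ku_*$, and the map $w\mapsto N(\Pi_{t_1}(u_*+w))$. The resulting error is at most $L(p,k_0t_1)\rho_1^{1-\theta}\delta^\theta$. As $\epsilon\to0$, its coefficient tends to $L(p,k_0t)\rho(t)^{1-\theta}$ uniformly in $t\in[0,r]$. This proves (i).

In case (ii), use parameters (15) with $d=1-\delta^{2\theta_*}$. The map $N\circ\Pi_r$ is nonexpansive, so by (17) the map $u\mapsto R(f_\delta-KN(\Pi_ru))$ is still a contraction. Let $u_\alpha$ be its fixed point, and put
$$\bar u=\Pi_ru_\alpha,\qquad\eta=\|\bar u-\hat u\|,\qquad z=N(\hat u)-N(\bar u).$$
We have $\|\hat u+s(\bar u-\hat u)\|^2\le r^2-s(1-s)\eta^2$. Together with (21) and the Cauchy–Schwarz inequality, this gives
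$$\|z\|^2\le\eta^2\Big(1-\frac{\eta^2}{6r^2}\Big).$$
Thus either $\eta^2\le6r^2(1-d^2)=O(\delta^{2\theta_*})$, or $\|z\|\le d\eta$. In the latter case, (11) and $\eta\le\|u_\alpha-\hat u\|$ yield
$$\eta\le\sqrt{a+b\delta^2}=L(p,d)\rho^{1-\theta}\delta^\theta=O(\delta^{\theta-2\ell\theta_*})=O(\delta^{\theta_*}).$$
This proves (ii). ∎

## 4. ADMISSIBLE NONLINEARITY FOR A FIXED INFORMATION OPERATOR

Now let $B=B^*$ be prescribed, with $\kappa_1I\le B\le\kappa_2I$ and $\kappa_1>0$. The operator $H_B=B^{-1}H$ is self-adjoint and nonnegative in the inner product $\langle u,w\rangle_B=\langle Bu,w\rangle$. Define the associated source set and the Kantorovich constant:
$$M_p(B)=\{H_B^pv:\|v\|_B\le\rho\},\qquad\mu=\frac{2\sqrt{\kappa_1\kappa_2}}{\kappa_1+\kappa_2}.$$
The next proof uses the Kantorovich inequality and the extremal vectors of Wielandt's inequality [12, Section 7.4].

**Theorem 4.** *(i) Suppose that (5) holds on $U$ with $d<\mu$. For $\gamma=1$ and every $\alpha>0$, the operator $T$ is a contraction with ratio $d/\mu$. If $0<p\le1$ and $\hat u\in M_p(B)$, then*
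$$\|u_\alpha-\hat u\|\le\frac{\rho\alpha^p+\delta/(2\sqrt\alpha)}{\sqrt{\kappa_1}\,(1-d/\mu)}.$$
*For $\alpha=\delta^{2/(2p+1)}$, the error is $O(\delta^\theta)$.*

*(ii) Let $U$ and $F$ be separable and infinite-dimensional, and suppose that $\kappa_1<\kappa_2$ belong to the essential spectrum of $B$. Let $\mu<k_0r<1$ and $p,\rho>0$, and let $\psi(\delta)\to0$ as $\delta\to0$. Then there is a quadratic operator $A$, injective on $S_r$ and satisfying (4) with a compact injective $K$, such that*
$$\Delta(A,M_p(B)\cap S_r,\delta)\ge\psi(\delta)$$
*for all sufficiently small $\delta$.*

**Proof.** (i) Since $(B-\kappa_1I)(\kappa_2I-B)\ge0$,
$$(\kappa_1+\kappa_2)\langle By,y\rangle\ge\|By\|^2+\kappa_1\kappa_2\|y\|^2\ge2\sqrt{\kappa_1\kappa_2}\,\|By\|\,\|y\|.$$
If $y=RKw$, then $\alpha By=H(w-y)$, so $\langle By,w-y\rangle\ge0$. Therefore
$$\mu\|By\|\,\|y\|\le\langle By,y\rangle\le\|By\|\,\|w\|.$$
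Thus $\|RK\|\le1/\mu$, which proves the contraction property. Next,
$$u_\alpha-\hat u=(RK-I)\hat u+R(f_\delta-f)+RK\big(N(\hat u)-N(u_\alpha)\big).$$
In the $B$-inner product, $R$ is the usual Tikhonov operator. The first two terms therefore have $B$-norms at most $\rho\alpha^p$ and $\delta/(2\sqrt\alpha)$. The third has norm at most $(d/\mu)\|u_\alpha-\hat u\|$. The estimate follows.

(ii) Choose $t<r$ with $d=k_0t>\mu$. Choose unit vectors $e,\xi_1,\zeta_1,\xi_2,\zeta_2,\dots$, mutually orthogonal in both inner products, such that
$$a_n=\langle B\xi_n,\xi_n\rangle\to\kappa_1,\qquad b_n=\langle B\zeta_n,\zeta_n\rangle\to\kappa_2.$$
This can be done inductively. The spectral subspaces near $\kappa_1$ and $\kappa_2$ are infinite-dimensional, and each step imposes finitely many linear conditions. Put
$$x_n=\frac{\sqrt{b_n}\,\xi_n+\sqrt{a_n}\,\zeta_n}{\sqrt{a_n+b_n}},\qquad y_n=\frac{\sqrt{b_n}\,\xi_n-\sqrt{a_n}\,\zeta_n}{\sqrt{a_n+b_n}},\qquad\tau_n=\frac{b_n-a_n}{b_n+a_n}.$$
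Then $x_n,y_n$ are unit vectors, $\langle x_n,y_n\rangle_B=0$, and
$$\|\tau_ny_n-x_n\|=\sqrt{1-\tau_n^2}\to\mu.$$
After discarding finitely many indices, all these norms are at most $d$. Hence
$$Vu=\frac1d\sum_n\langle u,x_n\rangle(\tau_ny_n-x_n)$$
satisfies $\|V\|\le1$ and $Ve=0$.

Let $\eta_n=\rho n^{-2p}/(2\sqrt{\kappa_2})$. Choose $\delta_n\downarrow0$ so that $\psi(\delta)\le\eta_{n+1}$ for all $\delta\le\delta_n$. Identify $F$ with $U$ equipped with the $B$-norm, and complete $\{e,x_n,y_n\}$ to a $B$-orthogonal basis. Define $K$ to be diagonal in this basis, with positive entries tending to zero and
$$Ke=\sigma e,\qquad Kx_n=n^{-1}x_n,\qquad Ky_n=\epsilon_ny_n.$$
Here $\sigma$ and $\epsilon_n$ are chosen so that
$$t\sqrt{\kappa_2}\,\sigma^{-2p}\le\rho/2,\qquad \sqrt{\kappa_2}\,\eta_n\epsilon_n\le\delta_n.$$
Then $K$ is compact and injective, and $H_B=K^2$.

Take $A=A_V$ from (18). It satisfies (4), and it is injective on $S_r$ because $k_0r<1$. For large $n$, the points $te\pm\eta_nx_n$ belong to $M_p(B)\cap S_r$. By (19),
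$$A(te\pm\eta_nx_n)=tKe\pm\eta_n\tau_n\epsilon_ny_n.$$
Thus (6) gives $\Delta(A,M_p(B)\cap S_r,\delta_n)\ge\eta_n$. For $\delta_{n+1}\le\delta\le\delta_n$, monotonicity in $\delta$ shows that the optimal error is at least $\eta_{n+1}\ge\psi(\delta)$. ∎

**Remark 2.** For the operator in Theorem 4(ii), the error $O(\delta^\theta)$ is attainable on the ordinary set $M_p\cap S_r$ by Theorem 2. It is also attainable for the linearized equation on $M_p(B)$. The loss of every rate therefore comes from the interaction of $B$ with the nonlinearity. For example, if $\kappa_2/\kappa_1=100$, the estimate of [1] cannot be extended to $M_p(B)$ for $k_0r=1/5$, by any method.

**Remark 3.** The optimal parameters above are chosen a priori and require $\delta$, the nonlinearity bound, and the set of solutions. The extremal operators in Theorems 1–3 may depend on $\delta$, whereas the operator in Theorem 4(ii) does not. We do not claim that the factor $\sqrt2$ in the real noncommuting case of Theorem 1 is sharp. The boundary value $k_0r=\mu<1$ is not treated.
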